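# Overshoot and Oscillation of the Throughput in the Circular Markov Model of Blockage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An initially empty channel that blocks when crowded can convey particles faster during start-up than in its steady state. We determine when this happens, and how large the excess can be, in the circular Markov model of Page, Resing, Viot and Talbot. Particles arrive with intensity $\lambda$ and each leaves at rate $\mu$. A blockage forms when $N$ are present and is flushed at rate $\mu^*$. We assume $r=\mu^*/\mu\le1$.

For every $N\ge2$, the time-dependent throughput either increases, has exactly one maximum, or crosses its steady state value infinitely often. For $N\ge3$ and $r<1$, these behaviors are separated by two intensities $\lambda_1\le\lambda_2$. At fixed $r$ and large $N$, $\lambda_1\sim N\mu r(1-r)$ and $\lambda_2\sim N\mu$. For $N\ge3$ and $r=1$, the throughput oscillates at every intensity. Thus the disappearance of the transient maximum at fast flushing, known for $N=2$ and suggested numerically for $N=3$, holds only for $N=2$.

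We also prove that the throughput never exceeds $\Omega(r)=\sup_{y>0}(1-e^{-y})(1+1/(ry))$ times its steady state value. For each $r\le1$, this is the best constant valid for all $N$ and $\lambda$. It equals $1/r$ for $r\le1/2$ and $1.298\ldots$ for $r=1$.

**Keywords:** exact results; non-equilibrium processes; queueing theory

## 1. Introduction

Filters, pores and other narrow passages stop conveying particles when too many are inside at once. Gabrielli, Talbot and Viot described this by a stochastic model with permanent blockage [1], which was then extended to blockages of finite duration [2]. In the latter case the exiting flux, or throughput, tends to a positive constant. A channel that starts empty has had no time to block, so its throughput may first rise above that constant.

Page, Resing, Viot and Talbot [3] studied this effect in a circular Markov model of capacity $N$. They found the steady state for all $N$ and the time dependence for $N=2$. In that case the throughput either increases or has a single maximum, and no intensity produces a maximum if the ratio $r$ of the flushing rate to the exit rate exceeds $1/2$. For $N=3$ they solved the master equations numerically, found the same two behaviors, and observed no maximum for $r>0.75$.

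Later work treated bundles of channels and constant transit times, mainly in the steady state [4, 5]. Damped oscillations are familiar in point processes with a dead time [6, 7]. To our knowledge, however, the kinetic state diagram of the model of [3] has not been determined for any $N\ge3$, and no sharp bound on the overshoot is known.

Here we settle both questions for every capacity and every $r\le1$, which includes the whole range assumed in [3]. We show that (i) there is exactly one further kind of behavior, an unending damped oscillation; (ii) for $N\ge3$ it occurs for every such $r$ once the intensity is large enough; and (iii) the overshoot obeys a sharp bound that depends only on $r$.

The proofs use several classical ideas: the determinants of Karlin and McGregor [8], a factorization of Wiener–Hopf type [9], Ibragimov's theorem on unimodality [10], and Bloomfield's lower bound for return probabilities [11]. For $r=1$, the upper bound in (iii) reduces to Bloomfield's inequality through an exact identity. Its extension to $r<1$ needs a separate comparison argument.

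## 2. Circular Markov Model and Its Relaxation Rates

We take $\mu^{-1}$ as the unit of time and assume throughout that $N\ge2$, $\lambda>0$ and $0<r\le1$. The state is the number of particles in the channel, initially $0$. From a state $k<N$, the chain moves to $k+1$ at rate $\lambda$ and to $k-1$ at rate $k$. From the blocked state $N$, it moves to $0$ at rate $r$. If $\pi_k(t)$ is the probability of state $k$, the throughput and its limit are [3]

$$
j(t)=\sum_{k=1}^{N-1}k\pi_k(t)+Nr\,\pi_N(t),\qquad j_\infty=\frac{\lambda\nu}{\nu+1/r}.\tag{1}
$$

Here $\nu=\mathbb E\,T_N$, and $T_n$ is the first passage time from $0$ to $n$. We write $c=N(1-r)$ and denote Laplace transforms by a tilde.

**Time to First Blockage.** The Charlier polynomials are

$$
C_n(x)=\sum_{k=0}^n\binom nk\frac{(-x)_k}{\lambda^k},\qquad (a)_k=a(a+1)\cdots(a+k-1).
$$

Their generating function, $\sum_nC_n(x)t^n/n!=e^t(1-t/\lambda)^x$, gives

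$$\lambda C_{n+1}(x)=(\lambda+n-x)C_n(x)-nC_{n-1}(x),\tag{2}$$

$$C_{n+1}(x)=C_n(x)-(x/\lambda)C_n(x-1),\tag{3}$$

$$\lambda C_n(x+1)=(\lambda+x-n)C_n(x)-xC_n(x-1),\tag{4}$$

$$\partial_\lambda C_n(x)=(nx/\lambda^2)\,C_{n-1}(x-1).\tag{5}$$

They are orthogonal for the Poisson distribution. Hence the zeros of $C_n$ are positive and simple, they interlace with those of $C_{n-1}$, and an integer lies strictly between any two of them [12, Ch. III]. We denote the zeros of $C_N$ by $\theta_1<\dots<\theta_N$, so that $\theta_2>1\ge r$.

By Eq. (2), $k\mapsto C_k(-s)$ is an eigenfunction of the generator of the open channel. Optional stopping gives

$$
\mathbb E\,e^{-sT_n}=1/C_n(-s),\qquad n\le N.\tag{6}
$$

In particular, $T_n$ is distributed as a sum of independent exponential variables, as is well known for birth and death chains. We put $\phi(s)=1/C_N(-s)$.

**Time-Dependent Throughput.** Introduce the polynomials

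$$
V(x)=\sum_{k=2}^N\binom Nk\frac{(2-x)_{k-2}}{\lambda^k},\qquad U(x)=\frac{1-C_N(x)}x=\frac N\lambda+(1-x)V(x),
$$

$$
D(x)=1+(r-x)U(x),\qquad H(x)=\frac{Nr}\lambda-(x-r)V(x),\qquad F(x)=\Big(1-\frac xr\Big)C_N(x).
$$

Direct substitution shows that

$$
xD(x)=r\,(1-F(x)),\qquad D(x)=1-\frac{cx}\lambda+(1-x)H(x).\tag{7}
$$

Summing over the number of completed cycles gives $\tilde\pi_N=\phi/(s+r-r\phi)$. Thus $g=\dot\pi_N$ has transform $1/D(-s)$, and $g(0)=0$.

The mean number of particles in the channel is $j+c\pi_N$. Its derivative is the admitted flux minus the exiting flux, so

$$
j'+j=\lambda(1-\pi_N)-cg,\qquad j(0)=0,\quad j'(0)=\lambda.\tag{8}
$$

Together with Eq. (7), this yields

$$
\widetilde{j'}(s)=\frac{\lambda H(-s)}{D(-s)}.\tag{9}
$$

The zeros of $D$ are therefore the relaxation rates.

**Real Relaxation Rates.** We have $D(0)=1+r\nu>0$. Let $a=\max(r,\theta_1)$. The product form of $F$ shows that $F>1$ for $x<0$, that $F<1$ on $(0,a]$, and that $F\le0$ between $\theta_2$ and $\theta_3$ (with $\theta_3=\infty$ if $N=2$). On $(a,\theta_2)$, $F$ is positive with $(\ln F)''<0$, and it vanishes at both ends. On $[\theta_1,\theta_2]$ define

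$$
f=-C_N,\qquad \rho(x)=\frac{xf(x)}{1+f(x)},\qquad R(\lambda)=\max_{\theta_1\le x\le\theta_2}\rho(x).\tag{10}
$$

There $F-1$ has the sign of $\rho-r$. Applying this for every positive level $r$ shows that the superlevel sets of $\rho$ are intervals and that $\rho$ has a unique maximizer $x_*$. There are two cases.

- If $r\le R(\lambda)$, then $D$ has exactly two real zeros below $\theta_3$, counted with multiplicity. They satisfy $a<\gamma_1\le x_*\le\gamma_2<\theta_2$. Below $\theta_3$, $D$ is negative exactly on $(\gamma_1,\gamma_2)$.
- If $r>R(\lambda)$, then $D$ has no real zero below $\theta_3$.

For $N=2$ and $r=1$, $D=(\lambda+1-x)^2/\lambda^2$ has a double zero. Hence $R\equiv1$ for $N=2$, and the second case requires $N\ge3$.

We shall use Landau's theorem in the following form [13, Ch. II, Theorem 5b]. If a function has constant sign for large $t$ and a nonzero rational transform, then one of the poles with largest real part is real.

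## 3. Kinetic State Diagram

### 3.1. The Three Kinds of Behavior

**Theorem 1.** *Let $N\ge2$, $0<r\le1$ and $\lambda>0$.*

1. *If $r\le R(\lambda)$ and $H(\gamma_1)\ge0$, then $j$ is strictly increasing.*
2. *If $r\le R(\lambda)$ and $H(\gamma_1)<0$, then $j$ increases strictly to a maximum and afterwards decreases strictly to $j_\infty$.*
3. *If $r>R(\lambda)$, then $j-j_\infty$ changes sign at arbitrarily large times.*

The slowest mode thus determines the shape of the whole curve, even when faster modes are complex. The reason is the following property of the blocking probability.

**Lemma 1.** *Suppose $r\le R(\lambda)$.*

*(a) The functions $g$ and $w=g'+\gamma_1g$ are positive for $t>0$, and every zero of $D(x)/(x-\gamma_1)$ has real part at least $\gamma_2$.*

*(b) The ratio $g'/g$ is nonincreasing for $t>0$.*

*Proof.* (a) Let $\psi(s)=\prod_{i\ge2}\theta_i/(s+\theta_i)$. This is the transform of a positive density, convergent for $s>-\theta_2$. By Eq. (7),

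$$
\theta_1\psi(s)\,sD(-s)=(s+r)(s+\theta_1)-r\theta_1\psi(s).
$$

The right side vanishes at $0$ and $-\gamma_1$. It therefore equals $s(s+\gamma_1)$ times its second divided difference at $s,0,-\gamma_1$. That divided difference is $1-\chi(s)$, where $\chi(s)=r\theta_1\psi[s,0,-\gamma_1]$.

If $q\ge0$ and $\tilde q$ converges at $y$, then $-\tilde q[s,y]$ is the transform of the nonnegative function $t\mapsto\int_0^\infty e^{-yz}q(t+z)\,dz$. Applying this twice shows that $\chi$ is the transform of a nonnegative function. For large $s$,

$$
\tilde w(s)=\frac{s+\gamma_1}{D(-s)}=\theta_1\psi(s)\sum_{n\ge0}\chi(s)^n.
$$

Hence $w>0$, and so $g(t)=\int_0^te^{-\gamma_1(t-z)}w(z)\,dz>0$. The largest real pole of $\tilde w$ is $-\gamma_2$, and Landau's theorem gives the assertion about the zeros.

(b) We use the Karlin–McGregor argument for three particles on a circle [8]. Form a matrix whose rows are three solutions of the master equation: $\pi(t)$, $\dot\pi(t)$ and the stationary vector $\pi^\infty$. Its $3\times3$ minors, with columns in increasing order, satisfy a linear differential system. The off-diagonal coefficients of this system are nonnegative. Indeed, a nearest-neighbor transition preserves the order of the columns or makes two of them equal, and the transition $N\to0$ permutes three distinct columns cyclically, which is an even permutation.

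At $t=0$ the minor with columns $0,1,k$ equals $\lambda\pi_k^\infty$, and the others vanish. All the minors therefore remain nonnegative.

Every solution $p$ satisfies $\lambda p_{N-1}=\dot p_N+rp_N$ and $\lambda p_{N-2}=\dot p_{N-1}+(\lambda+N-1)p_{N-1}$. Column operations reduce the minor with columns $N-2,N-1,N$ to

$$
\frac1{\lambda^3}\det\begin{pmatrix}g'&g&\pi_N\\ g''&g'&g\\0&0&\pi_N^\infty\end{pmatrix}=\frac{\pi_N^\infty}{\lambda^3}\,(g'^2-gg'').
$$

Thus $gg''\le g'^2$, which proves (b). ∎

*Proof of Theorem 1.* **Monotonic Growth.** Put $h=H(\gamma_1)\ge0$. By Eq. (7),

$$
\lambda-c\gamma_1=\lambda(\gamma_1-1)H(\gamma_1).\tag{11}
$$

We first check that $\gamma_2>1$. This is clear if $\gamma_1>1$. If $\gamma_1<1$, then $\lambda\le c\gamma_1<c$, so $D(1)=1-c/\lambda<0$ and $\gamma_2>1$. If $\gamma_1=1$, then $\lambda=c$ and $D'(1)=-1-h<0$, so the zero is simple and again $\gamma_2>1$.

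Let $\zeta=j'-\lambda hg$. Its transform is $\lambda(H(-s)-h)/D(-s)$, in which the factor $s+\gamma_1$ cancels. By Lemma 1(a) and $\gamma_2>1$, we have $e^t\zeta(t)\to0$. Equations (8) and (11) give

$$
\zeta'+\zeta=-(c+\lambda h)g'-\lambda(1+h)g=-\frac{\lambda(1+h)}{\gamma_1}\,w<0.
$$

So $e^t\zeta$ decreases strictly to zero. It follows that $j'=\zeta+\lambda hg>0$.

**Single Maximum.** By Eq. (8),

$$
(e^tj')'=-e^tg\,(\lambda+cg'/g).
$$

The right side is analytic and not identically zero. Since $c\ge0$, Lemma 1 shows that $e^tj'$ is strictly decreasing and then strictly increasing, where either phase may be absent. In particular, $j'$ has constant sign for large $t$.

The transform (9) converges for $s>-\gamma_1$. When $H(\gamma_1)<0$, it tends to $-\infty$ as $s\downarrow-\gamma_1$, so the final sign of $j'$ is negative. Since $j'(0)>0$, the function $e^tj'$ has exactly one zero.

**Oscillation.** Let $r>R(\lambda)$, so that $N\ge3$. For $z=x-iy$ with $y>0$, each of the $N+1$ numbers $r-z,\theta_1-z,\dots,\theta_N-z$ has an argument that increases from $0$ to $\pi$ with $x$. There is thus a unique continuous function $x(y)$ for which these arguments sum to $2\pi$. We have $x(y)<\theta_3$, because at $x=\theta_3$ three of them exceed $\pi/2$ and a fourth equals $\pi/2$.

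On this curve $F(z)$ is real and positive, and it tends to infinity with $y$. As $y\downarrow0$, $x(y)$ approaches the interval $[a,\theta_2]$, where $F<1$. Hence $D$ has a nonreal zero $z$ with $\operatorname{Re}z<\theta_3$. Moreover $H(z)\ne0$, since otherwise Eq. (7) would give $\lambda=cz$.

The transform of $j-j_\infty$ therefore has a nonreal pole strictly to the right of all its real poles. By Landau's theorem, $j-j_\infty$ cannot have constant sign for large $t$. ∎

### 3.2. Thresholds in the Intensity

**Theorem 2.** *Let $N\ge3$. If $r=1$, then $j-j_\infty$ changes sign infinitely often for every $\lambda>0$. If $0<r<1$, there are intensities $0<\lambda_1\le\lambda_2<\infty$ such that*

- *$j$ is strictly increasing for $\lambda\le\lambda_1$;*
- *$j$ has exactly one maximum for $\lambda_1<\lambda\le\lambda_2$;*
- *$j-j_\infty$ changes sign infinitely often for $\lambda>\lambda_2$.*

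*They satisfy $\lambda_1>Nr(1-r)$ and $\lambda_2\ge N(1-r)$, and $\lambda_2\to0$ as $r\to1$ at fixed $N$. For $N\ge5$ we have $\lambda_1<N(1-r)$, so all three behaviors occur. At fixed $r<1$,*

$$
\lim_{N\to\infty}\frac{\lambda_1}N=r(1-r),\qquad\lim_{N\to\infty}\frac{\lambda_2}N=1.\tag{12}
$$

To locate the first threshold, put $u=1-r$, $z=N/\lambda$ and

$$
b=\frac{V(x)}{z^2}=\sum_{m=0}^{N-2}b_m,\qquad b_m=\binom N{m+2}\frac{(2-x)_m\,z^m}{N^{m+2}}.\tag{13}
$$

On the line $\lambda=cx$, where $z=1/(ux)$, we have

$$
H(x)=-\frac zu\,G(x),\qquad G(x)=\Big(1-\frac rx\Big)b-ru.\tag{14}
$$

The next two lemmas are proved in the Appendices.

**Lemma 2.** *For $N\ge3$, $R(\lambda)$ is continuous and strictly decreasing, with $R(0^+)=1$ and $R(\infty)=0$.*

**Lemma 3.** *For $N\ge3$ and $0<r<1$, there is at most one $\lambda$ with $r\le R(\lambda)$ and $H(\gamma_1)=0$. For $N\ge5$, $G$ has exactly one zero $x_1$ in $(r,1)$, where it changes from negative to positive.*

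*Proof of Theorem 2.* Lemma 2 gives $R<1$, which settles $r=1$. For $r<1$ set $\lambda_2=R^{-1}(r)$. This is the threshold of oscillation, and it tends to zero as $r\to1$.

If $\lambda<c$, then $D(1)<0$, so $r\le R(\lambda)$ and $r<\gamma_1<1<\gamma_2$. This proves $\lambda_2\ge c$. If moreover $\lambda\le cr$, Eq. (11) gives $H(\gamma_1)>0$.

By Lemma 1(a), $\gamma_1$ is the smallest real part of a zero of $D$. Thus $H(\gamma_1)$ is continuous in $\lambda\in(0,\lambda_2]$. By Lemma 3, the set where it is nonnegative is an interval $(0,\lambda_1]$, with $\lambda_1>cr$. Theorem 1 now gives the three ranges.

Let $N\ge5$ and $\lambda=cx$ with $r<x<1$, so that $D(x)=(1-x)H(x)$. For $x=x_1$ we obtain $\gamma_1=x_1$ and $H(\gamma_1)=0$. For $x>x_1$ we obtain $D(x)<0$, hence $\gamma_1<x$, and Eq. (11) gives $H(\gamma_1)<0$. Therefore

$$
\lambda_1=N(1-r)\,x_1<N(1-r).
$$

For fixed $x\le1$ and $z>1$, Eq. (13) gives

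$$
\liminf_{N\to\infty}b\ge\sum_{m\ge0}\frac{z^m}{(m+1)(m+2)}=\infty.
$$

Fix $x\in(r,1)$. Taking $z=1/(ux)$ shows that $G(x)>0$ for large $N$, so $x_1\to r$. Taking any $z>1$ shows that $U(x)\to\infty$ at $\lambda=N/z$, so that eventually $D(x)<0$. Hence $\liminf\lambda_2/N\ge1$.

Finally take $\lambda=N+\sqrt N$. Then $C_N(1)=1/(1+\sqrt N)>0$, which forces $\theta_1>1$ and $\theta_2>2$. Since $C_N(2)=0$, we have $\theta_1=2$ and

$$
\prod_{i\ge2}(1-1/\theta_i)=\epsilon:=\frac{2}{1+\sqrt N}.
$$

On $[2,\theta_2]$ we have $0\le1-x/\theta_i\le(1-1/\theta_i)^x$ for $i\ge2$, so $\rho(x)\le xf(x)\le x^2\epsilon^x$. Thus $R(N+\sqrt N)\to0$, and $\lambda_2<N+\sqrt N$ for large $N$. ∎

### 3.3. Comparison with the Results for N=2 and N=3

For $N=2$ we have $R\equiv1$ and $H(x)=(r(1+2\lambda)-x)/\lambda^2$. Theorem 1 gives a maximum exactly when $\gamma_1>r(1+2\lambda)$, that is, when $r<\frac12\big(1-(1+2\lambda)^{-1/2}\big)$. This is the boundary found in [3].

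For $N=3$, Theorem 2 shows that $j$ exceeds $j_\infty$ at suitable intensities and times for every $r\le1$, including $r>0.75$. The excess can be very small. For $r=1$ and $\lambda=4$, Eq. (9) gives

$$
j(t)=\frac{124}{63}-\frac{e^{-9t}}9-e^{-7t/2}\Big(\frac{13}7\cos\frac{\sqrt7\,t}2+\sqrt7\sin\frac{\sqrt7\,t}2\Big).
$$

The first maximum, near $t=2.19$, lies only about $0.03\%$ above the steady state value, and would be easy to miss numerically. The next section shows that, at the same $r$, the excess can approach $29.8\%$ when $N$ is large.

## 4. Largest Possible Overshoot

**Theorem 3.** *For all $N\ge2$, $0<r\le1$, $\lambda>0$ and $t\ge0$,*

$$
j(t)\le\lambda(1-e^{-\nu}).\tag{15}
$$

*For each $r\in(0,1]$,*

$$
\sup_{N,\lambda,t}\frac{j(t)}{j_\infty}=\Omega(r):=\sup_{y>0}\,(1-e^{-y})\Big(1+\frac1{ry}\Big).\tag{16}
$$

*In particular, $\Omega(r)=1/r$ for $r\le1/2$, and $\Omega(1)=1.298\ldots$*

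*Proof.* **Equal Rates.** Let $r=1$, and denote the throughput in this case by $j_1$. By Eq. (8), the transform of $1-j_1/\lambda$ is

$$
\frac{1+\tilde\pi_N}{s+1}=\frac1{s+1-\phi}.
$$

This is also the transform of the probability $p(t)$ that a channel that starts *blocked* is blocked at time $t$. Hence

$$
j_1(t)=\lambda\,(1-p(t)).\tag{17}
$$

Bloomfield's inequality [11] gives $p(t)\ge e^{-\nu}$. For completeness, here is a proof. Let flushing signals arrive as a Poisson process of rate one, each carrying an independent copy of $T_N$. A signal that finds the channel blocked opens it for that duration, and other signals are ignored. The channel is certainly blocked at $t$ if the interval of every earlier signal, ignored or not, has ended. This event has probability $\exp(-\mathbb E\min(T_N,t))\ge e^{-\nu}$. Thus Eq. (15) holds for $r=1$.

**Slower Flushing.** We show that $j(t)\le\sup_sj_1(s)$ when $r<1$. Unroll the chain with flushing rate one by recording the number $n$ of completed flushes. Its states are $i=n(N+1)+k$, with $0\le k\le N$, and it makes only nearest-neighbor transitions. Write $k(i)=k$, and let $P_i(t)$ be the state probabilities, extended by zero to $t<0$. Then $j_1=\sum_ik(i)P_i$.

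Each $P_i$ is unimodal. To see this, write it as the convolution of the law of the first passage time to $i$ with the probability of being at $i$ after starting there. For $i\ge1$, the first factor is a convolution of exponential densities by Eq. (6), and so is log-concave. The second factor is decreasing: it is $e^{-t}$ for a blocked state, and otherwise it is the return probability of a killed reversible chain, a positive mixture of decaying exponentials. By Ibragimov's theorem [10], the convolution of a log-concave density with a unimodal one is unimodal. By analyticity, $P_i$ has a unique mode $t_i$, with $t_0=0$.

These modes are ordered. The argument of Lemma 1(b) applies to the $2\times2$ minors of the rows $P$ and $\dot P$, since there is now no transition around the circle. (The states up to any given blocked state satisfy a closed finite system.) It gives $P_i\dot P_{i+1}\ge P_{i+1}\dot P_i$. So $P_{i+1}$ increases whenever $P_i$ does, and $t_{i+1}\ge t_i$.

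Now write

$$
\frac r{s+r}=\frac{\iota(s)}{s+1},\qquad \iota(s)=r+(1-r)\frac r{s+r}.
$$

The function $\iota$ is the transform of a nonnegative random delay. Let $n(i)$ be the number of blockages that have begun in state $i$, namely $n$ if $k<N$ and $n+1$ if $k=N$. Changing the flushing rate from $1$ to $r$ multiplies the transform of the contribution of state $i$ to the throughput by $\iota^{n(i)}$. For a blocked state, this includes the factor $r$ in Eq. (1). Consequently

$$
j(t)=\mathbb E\sum_ik(i)\,P_i(t-d_i),\tag{18}
$$

where $d_i$ is the sum of the first $n(i)$ terms of one sequence of independent delays. Almost surely, $d_i$ is nondecreasing and tends to infinity.

Fix the delays. Let $l$ be the last index with $t-d_l\ge t_l$, and put $t^*=\max(t_l,\,t-d_{l+1})$. Then

$$
t_i\le t^*\le t-d_i\quad(i\le l),\qquad t-d_i\le t^*\le t_i\quad(i>l).
$$

In both cases unimodality gives $P_i(t-d_i)\le P_i(t^*)$. The sum in Eq. (18) is therefore at most $j_1(t^*)$. This proves Eq. (15). Dividing by $j_\infty$ from Eq. (1) gives the upper bound in Eq. (16).

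**Channels Approaching the Bound.** Fix $y>0$, take $\lambda=N/(1-e^{-y})$, and let $N\to\infty$. Since $C_N(1)=e^{-y}>0$ and $\theta_2>1$, we have $\theta_1>1$, and Eq. (6) gives $\mathbb E\,e^{T_N}=e^y$. By Jensen's inequality $\nu\le y$, so

$$
j_\infty\le\frac\lambda{1+1/(ry)}.
$$

Until $T_N$, the channel evolves as an infinite-server queue $Y_s$, which is Poisson distributed with mean $\lambda(1-e^{-s})$. The process $e^s\big(Y_s-\lambda(1-e^{-s})\big)$ is a martingale with variance $O(N)$ on bounded time intervals. By Doob's inequality, $Y_s/\lambda\to1-e^{-s}$ in probability, uniformly on such intervals. For $t<y$ it follows that $\mathbb P(T_N>t)\to1$. Since $j(t)\ge\mathbb E[Y_t;\,T_N>t]$,

$$
\liminf_{N\to\infty}\frac{j(t)}{j_\infty}\ge(1-e^{-t})\Big(1+\frac1{ry}\Big).
$$

Letting $t\uparrow y$ and optimizing over $y$ proves Eq. (16).

For $r\le1/2$, the inequality $1-e^{-y}\le y/(1+y/2)$ gives $\Omega(r)\le1/r$, and this value is approached as $y\to0$. For $r=1$ the maximum is at the positive root of $e^y=1+y+y^2$, which is $y=1.793\ldots$ ∎

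## 5. Conclusion

We have determined the kinetic state diagram of the circular Markov model for every capacity $N\ge2$, for an initially empty channel with $\mu^*\le\mu$. The case $N=2$ is exceptional. For larger capacities, every flushing rate in this range gives an overshoot at sufficiently high intensity, and the range of intensities with monotonic growth shrinks to nothing as $\mu^*\to\mu$. At large $N$ and fixed $\mu^*<\mu$, a maximum first appears near $\lambda=N\mu^*(1-\mu^*/\mu)$, and oscillations begin near $\lambda=N\mu$.

The height of the maximum is bounded in terms of the mean time to first blockage. The resulting factor $\Omega(\mu^*/\mu)$ is the exact limit on the ratio of transient to steady throughput, and large channels approach it. Our proofs use exponential transit and blockage times, and do not cover the models with constant times of [2, 5].

## 6. Appendices

### 6.1. Proof of Lemma 2

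Let $N\ge3$. Let $\theta=\theta'_1<\dots<\theta'_{N-1}$ be the zeros of $C_{N-1}$, and put $\eta=\theta+1$. The main step is to show that

$$
x_*<\eta.\tag{19}
$$

By Eq. (4),

$$
\lambda C_{N-1}(\eta)=-\theta\,C_{N-1}(\theta-1)<0.\tag{20}
$$

So $C_{N-1}$ has an odd number of zeros in $[\theta,\eta)$. Three zeros would require two integers in $(\theta,\eta)$, and therefore $\theta'_2>\eta$. Equation (3) gives $C_N(\eta)=C_{N-1}(\eta)<0$. By interlacing, $\theta_1<\eta<\theta_2$.

Put $\beta_i=1/(\theta'_i-\eta)>0$ for $2\le i\le N-1$, and define

$$
\sigma=\sum_i\beta_i,\qquad \Pi=\prod_i\frac1{1+\eta\beta_i},\qquad \omega=\prod_i\frac{1+\beta_i}{1+2\beta_i}.
$$

Write $C_{N-1}(x)=(\theta-x)Z(x)$, where $Z(x)=\theta^{-1}\prod_{i\ge2}(1-x/\theta'_i)$. Evaluating $Z(\eta)$ and using Eq. (20), we find

$$
f(\eta)=Z(\eta)=\frac\Pi\theta,\qquad \prod_i(1+2\beta_i)=\frac{Z(\theta-1)}{Z(\eta)}=\frac\lambda\theta.\tag{21}
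$$

Differentiating Eq. (3) gives $C_N'(\eta)=-Z(\eta)-Z'(\eta)+(\eta/\lambda)Z(\theta)$. Hence

$$
-\frac{f'(\eta)}{f(\eta)}=-1+\sigma+\frac{\eta\,\omega}\theta.
$$

By Eq. (10), $\rho'(\eta)<0$ exactly when this quantity exceeds $(1+f(\eta))/\eta$. After multiplication by $\theta$, the condition becomes

$$
(\eta-1)\sigma-\eta(1-\omega)+\frac{1-\Pi}\eta>0.\tag{22}
$$

Since $N\ge3$, there is at least one $\beta_i$, and so $\omega>\omega_0:=\prod_i(1+\beta_i)^{-1}$. It is enough to show that the left side of Eq. (22) is nonnegative with $\omega_0$ in place of $\omega$. Keep $\eta$ fixed and introduce the $\beta_i$ one at a time. The expression starts at zero, and introducing $\beta$ increases it by

$$
\beta\,(\eta-1-\eta\,\omega_0+\Pi),
$$

where $\omega_0$ and $\Pi$ have their new values. Two applications of Bernoulli's inequality give $\Pi\ge\omega_0^\eta\ge1-\eta+\eta\omega_0$, so each increment is nonnegative. Thus $\rho'(\eta)<0$. Since the superlevel sets of $\rho$ are intervals, Eq. (19) follows.

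By Eq. (5),

$$
\partial_\lambda f(x)<0\qquad\text{for }0<x<\eta.\tag{23}
$$

The maximizer $x_*$ is unique and interior, so $R$ is differentiable with $R'(\lambda)=\partial_\lambda\rho(x_*)<0$.

It remains to find the limits. For $\lambda<N$ we have $C_N(1)<0$, so $1-\lambda/N=\rho(1)\le R<\theta_2$. As $\lambda\to0$, $\lambda^NC_N(x)\to(-x)_N$, so $\theta_2\to1$ and $R\to1$.

By Eq. (2), the zeros of $C_n$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $\lambda+k$ for $0\le k<n$ and off-diagonal entries $-\sqrt{k\lambda}$ for $1\le k<n$. As $\lambda\to\infty$, it follows that $\theta_i=\lambda+O(\sqrt\lambda)$. Since $C_N(x)=\lambda^{-N}\prod_i(\theta_i-x)$, we get $R\le\theta_2\max f=O(\lambda^{1-N/2})\to0$. ∎

### 6.2. Proof of Lemma 3

If $H(\gamma_1)=0$, then Eq. (11) gives $\lambda=c\gamma_1$, and Eq. (14) gives $G(\gamma_1)=0$. Call such a value $x=\gamma_1$ *admissible*. It satisfies $r<x<\eta$, by Eq. (19). We must show that there is at most one admissible value.

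**A Preliminary Bound.** We claim that

$$
x=\gamma_1\ge2\quad\Longrightarrow\quad r\le2/N.\tag{24}
$$

Keep $x$ fixed and decrease the intensity until $\eta$ first equals $x$. This happens because $\eta\to1$ as the intensity tends to zero. By Eq. (23), $f(x)$ increases along the way. Let $\lambda'$ be the final intensity, and evaluate the quantities of Eq. (21) there, with $\theta=x-1\ge1$ and $d=\lambda'-\theta$. The function $y\mapsto\prod_i(1+y\beta_i)$ is convex for $y\ge0$, so

$$
\frac1\Pi\ge1+\frac x2\Big(\frac{\lambda'}\theta-1\Big),\qquad\text{and hence}\qquad r\le\frac x{1+\theta/\Pi}\le\frac2{2+d}.
$$

Since $\theta\ge1$, we have $C_{N-1}(1)=1-(N-1)/\lambda'\ge0$, so $\lambda'\ge N-1$. Now $d$ is the largest eigenvalue of the tridiagonal matrix of order $N-1$ with diagonal entries $-k$ and off-diagonal entries $\sqrt{k\lambda'}$. It is therefore nondecreasing in $\lambda'$. At intensity $N-1$ we have $\theta=1$ and $d=N-2$. Thus $d\ge N-2$, which proves Eq. (24).

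**N=3.** An admissible value is a root of

$$
(1-c)^3x^2-\big(c^2-\tfrac{10}3c+3\big)x+2r.
$$

The coefficient of $x$ is always negative, so for $c\ge1$ there is only one positive root. For $c<1$ we have $r>2/3$, and Eq. (24) forces $x<2$. The polynomial is positive at $0$ and equals $-6c(2r-1)(3r-2)<0$ at $2$. It therefore has exactly one root in $(0,2)$.

**N=4.** An admissible value is a root of

$$
-(1-c)^4x^3-\big(\tfrac32c^3-7c^2+\tfrac{49}4c-6\big)x^2-\big(2c^2-\tfrac{37}4c+11\big)x+6r.
$$

The cubic in $c$ is increasing and is positive at $c=1$, and the quadratic in $c$ is always positive. For $c\ge1$ there is thus only one positive root.

For $c<1$ we have $r>3/4$, and again $x<2$. In the variable $\xi=2/x-1>0$,

$$
16b=q_0+q_1\xi+q_2\xi^2,\qquad q_0=6,\quad q_1=\frac4c+\frac1{2c^2},\quad q_2=\frac3{2c^2}.
$$

Since $q_1^2>20/c^2>2q_0q_2$, $b$ is log-concave for $\xi\ge0$. So is $(1-r/x)b=(1-r/2-r\xi/2)b$, where it is positive. At $\xi=0$ its value exceeds $3/16>ru$. It therefore equals $ru$ only once.

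**N≥5, Exclusion of $x\ge2$.** Suppose that $x\ge2$ is admissible. By Eq. (24), $u\ge3/5$. Put $y=x-1<\theta$. The time $T_k$ is at least the time of the $k$th arrival, so Eq. (6) gives $0<C_k(y)\le(1-y/\lambda)^k$ for $k\le N-1$. Using $D(x)=0$ and summing Eq. (3), we obtain

$$
\frac1{y+u}=U(x)=\frac1\lambda\sum_{k=0}^{N-1}C_k(y)\le\frac{1-(1-y/\lambda)^N}y.
$$

Put $\alpha=y/(ux)$, so that $0<\alpha\le\alpha_0:=5y/(3x)$. Since $\lambda=Nux$, the last inequality implies

$$
1+x\alpha\le(1-\alpha/N)^{-N}\le(1-\alpha/5)^{-5}.\tag{25}
$$

At $\alpha=\alpha_0$, the two extreme members are $(5x-2)/3$ and $(3x/(2x+1))^5$. Both equal $1$ at $x=1$, and their logarithmic derivatives satisfy $5/(5x-2)>5/(x(2x+1))$ for $x>1$. So the left member is strictly larger at $\alpha_0$. The two agree at $\alpha=0$ and the right member is convex in $\alpha$. Hence Eq. (25) fails throughout $(0,\alpha_0]$, a contradiction.

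**N≥5, Positivity of $G$ on $[1,2]$.** Put $v=1/x\in[1/2,1]$. All the $b_m$ are nonnegative, and $\binom NkN^{-k}$ increases with $N$. Keeping three terms and using $3v-1\ge1/2$ gives

$$
G\ge(1-rv)\Big[\frac25+(2v-1)\Big(\frac2{25u}+\frac1{250u^2}\Big)\Big]-ru.
$$

The right side is concave in $v$, so it suffices to check the endpoints. At $v=1/2$ it equals $(5r^2-6r+2)/5>0$. At $v=1$ it equals $(2y^3-2y+1)/(250u)$ with $y=5u-1>-1$. This is positive because $2y^3-2y\ge-4/\sqrt{27}$ for $y\ge-1$.

**N≥5, Uniqueness in $(r,1)$.** We have $G(r)<0<G(1)$, so it remains to prove that $G'>0$ at every zero in $(r,1)$. At such a zero, $1-r/x=ru/b\le1/(4b)$. With derivatives taken along $\lambda=cx$, on which $b'\le0$,

$$
xG'=b-\Big(1-\frac rx\Big)(b-xb')\ge b-\frac{b-xb'}{4b}.
$$

For $x\le1$, Eq. (13) gives

$$
1-\frac{xb_m'}{b_m}=1+m+\sum_{i=2}^{m+1}\frac x{i-x}\le\kappa_m:=1+m+\sum_{i=1}^m\frac1i.
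$$

The values $\kappa_0,\dots,\kappa_4$ are $1,3,\frac92,\frac{35}6,\frac{85}{12}$. It suffices to show that

$$
\sum_m\kappa_mb_m<4b^2.\tag{26}
$$

For $N=5$ we have $b_0=2/5$, and $b_1\ge2/25$ because $z>1$. The left side of Eq. (26) is at most

$$
\tfrac{35}6b-\tfrac{29}6b_0-\tfrac{17}6b_1\le\tfrac{35}6b-\tfrac{54}{25}.
$$

This is less than $4b^2$, since $(35/6)^2<16\cdot54/25$.

For $N\ge6$ we first show that $z>3$. The equation $G=0$ can be written as $z+1/b=1/(ru)\ge4$, so $(4-z)b\le1$. On the other hand, term by term,

$$
b\ge B(z):=\frac5{12}+\frac{5z}{54}+\frac{5z^2}{216}+\frac{z^3}{216}+\frac{z^4}{1944}.
$$

Each coefficient of $B$ is at most a quarter of the preceding one, so $(4-z)B(z)$ is decreasing for $z\ge0$. Its value at $z=3$ is $77/72>1$. Hence $z>3$, and in particular

$$
b_0\ge\tfrac5{12},\qquad b_1\ge\tfrac5{18},\qquad b_2\ge\tfrac5{24}.
$$

For $3\le i\le N-4$,

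$$
\frac{b_i}{b_0}\ge\frac{2\cdot3^i}{(i+1)(i+2)}\prod_{l=2}^{i+1}\Big(1-\frac l{i+4}\Big)=\frac{3^i\,i!}{(i+4)^i}>0.47.
$$

The last inequality is checked directly for $i=3,4,5,6$. For $i\ge6$, the ratio of the $(i+1)$th term to the $i$th is at least $(3/e)\big(1-9/(i+4)^2\big)>1$. Thus $8b_i>3/2$ for $3\le i\le N-4$.

We can now verify that

$$
8\sum_{i<m}b_i>\kappa_m\qquad(1\le m\le N-2).\tag{27}
$$

For $m=1,2,3$ the left side is at least $\frac{10}3,\frac{50}9,\frac{65}9$, respectively, and $\frac{65}9>\kappa_4$ also covers $m=4$. For $m\ge5$, each of the $m-4$ terms $b_3,\dots,b_{m-2}$ adds more than $3/2$, whereas each step from $\kappa_4$ to $\kappa_m$ adds at most $6/5$.

Finally, Eq. (27) and $4b_0>1=\kappa_0$ give

$$
4b^2=\sum_mb_m\Big(4b_m+8\sum_{i<m}b_i\Big)>\sum_m\kappa_mb_m,
$$

which is Eq. (26). ∎
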